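\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Modeling extreme values up to a M\"obius transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transformations used to lighten a tail before plotting its residual coefficient of variation are M\"obius maps, whose pole must be estimated first. This paper determines what can be learned about a tail when the pole is left free. The domains of attraction turn out to be the classical ones, and only the sign of the extreme value index $\xi$ is lost. The smallest asymptotic variance of an estimator of $\xi^2$ that does not depend on the pole is found, and it is attained with cross-ratios of multiple thresholds. For heavy tails there is no loss against maximum likelihood exactly when $\xi\geq1/2$.
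\end{abstract}

\section{Introduction}

Let $M_n$ be the maximum of $n$ independent copies of a random variable (r.v.)\ $X$ with distribution function $F$ and right endpoint $x_+$. By the theorem of Fisher, Tippett and Gnedenko, the non-degenerate limits of $M_n$ under affine normalization are, up to location and scale,
\[
H_\xi(x)=\exp\{-(1+\xi x)^{-1/\xi}\},\quad 1+\xi x>0.
\]
Put $V(s)=\inf\{x:F(x)\geq1-e^{-s}\}$, so that $X$ is distributed as $V(Z)$, where $Z$ always denotes a standard exponential r.v. Then $F$ is in the domain of attraction $D(H_\xi)$ if and only if, for some positive function $a$ and all real $u$,
\begin{equation}
\lim_{s\to\infty}\frac{V(s+u)-V(s)}{a(s)}=h_\xi(u)\equiv\frac{e^{\xi u}-1}{\xi},\label{eq:erv}
\end{equation}
with $h_0(u)=u$, see \cite[Theorem~1.1.6]{HF}. The law of $\psi h_\xi(Z)$ is the generalized Pareto distribution $\GPD(\xi,\psi)$.

The \emph{residual coefficient of variation} $\CV(t)$ is the ratio of the standard deviation to the mean of $X-t$ given $X>t$. For a $\GPD$ with $\xi<1/2$ it is the constant $c_\xi=(1-2\xi)^{-1/2}$. This property characterizes the $\GPD$ \cite{GK}, and its limit form characterizes the domain of attraction, see \cite{BH}. The CV-plot of Castillo \emph{et al.}~\cite{CDL} is the empirical version of $\CV(t)$.

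Castillo and Padilla~\cite{CP} reach heavy tails by applying $x\mapsto-1/(x+c)$ first. This map takes $\GPD(\xi,\psi)$ to a shifted $\GPD$ of index $-\xi$ when $c=\psi/\xi$, which amounts to the identity
\begin{equation}
h_{-\xi}=h_\xi/(1+\xi h_\xi).\label{eq:flip}
\end{equation}
The pole $-c$ comes from a preliminary fit, which changes with the threshold. This is one of the reasons for which the method is set aside in the recent review by Belzile and Davison \cite[Appendix~E.4]{BD}. It is natural to ask what happens if the pole is free. Can a well chosen pole flatten the CV-plot of a distribution that is in no domain of attraction? Which features of a tail do not depend on the pole, and how accurately can they be estimated?

These are questions about normalization by M\"obius maps. Pancheva~\cite{Pan} described the form of the limits of maxima under general monotone normalization, and Mohan and Ravi~\cite{MR} showed that power normalization attracts strictly more distributions than affine normalization. The effect of powers and Box--Cox transformations on rates of convergence is studied in \cite{Hall} and \cite{WTJ}. To our knowledge neither the domains of attraction nor the invariant estimators of the M\"obius group have been studied.

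Section~\ref{sec:domains} shows that, apart from two-point limits, the free pole creates no new domain of attraction. It merges $D(H_\xi)$ with $D(H_{-\xi})$ and does nothing else. With any other smooth transformation in place of $-1/x$, every continuous distribution is attracted to every limit. Section~\ref{sec:rates} gives the rate of the best M\"obius approximation of the excesses. Section~\ref{sec:est} proves that, for $\xi\neq0$, the optimal asymptotic variance for estimating $|\xi|$ without a pole is
\begin{equation}
(1+|\xi|)^2\max\{1,(1/|\xi|-1)_+^2\},\label{eq:price}
\end{equation}
and constructs an efficient estimator and a multiple threshold test, both valid for all $\xi$. Examples are given in Section~\ref{sec:ex}.

\section{Transformations with a free pole}\label{sec:domains}

Let $\M$ be the group of maps $g(x)=(ax+b)/(cx+d)$, $ad-bc>0$, acting on $\R\cup\{\infty\}$. It is generated by $-1/x$ and the increasing affine maps, and it preserves the \emph{cross-ratio}
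\[
R(x_0,x_1,x_2,x_3)=\frac{(x_2-x_0)(x_3-x_1)}{(x_1-x_0)(x_3-x_2)}.
\]
The cross-ratio of the values of $h_\xi$ at four points with common spacing $\delta$ is $K(\delta^2\xi^2)$, where
\[
K(z)=2+2\cosh\sqrt z.
\]
The entire function $K$ maps $(-\pi^2,\infty)$ onto $(0,\infty)$ with positive derivative.

An element of $\M$ is determined, continuously, by three points and their images. Hence, if $x_{n,i}\to x_i$ and $g_n(x_{n,i})\to y_i$ for $i=1,2,3$, with distinct $x_i$ and distinct $y_i$, then $g_n$ converges in $\M$ to the map taking $x_i$ to $y_i$. We call this the \emph{three point property}.

\begin{thm}\label{thm:main}
Let $J$ be $\R$ or $(0,\infty)$, and let $W:J\to\R$ be a non-decreasing function that takes at least three values at its continuity points. Suppose that there are $g_s\in\M$ such that
\begin{equation}
\lim_{s\to\infty}g_s(V(s+u))=W(u)\label{eq:conv}
\end{equation}
at every continuity point. Then $F\in D(H_\xi)$ for some $\xi$, and $W=g\circ h_\xi$ for some $g\in\M$.
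\end{thm}

\begin{proof}
(1) The limit is identified by a convergence of types argument. Take continuity points $u_1,u_2,u_3$ with distinct values of $W$. Call $v$ good if the $u_i+v$ are also continuity points with distinct values. All but countably many $v$ near $0$ are good. The map $g_{s,v}=g_s\circ g_{s+v}^{-1}$ takes $g_{s+v}(V(s+v+u_i))$ to $g_s(V(s+v+u_i))$. So for good $v$ it converges, as $s\to\infty$, to the map $\Phi_v$ taking $W(u_i)$ to $W(u_i+v)$.

Since $g_{s,v+w}=g_{s,v}\circ g_{s+v,w}$, the $v$ for which $\Phi_v=\lim_s g_{s,v}$ exists form a group, and $\Phi_{v+w}=\Phi_v\circ\Phi_w$. For small $\eta$, every $v\in(-\eta,\eta)$ is a difference of two good numbers in $(-\eta,\eta)$. Also, $\Phi_v$ tends to the identity as $v\to0$ through good numbers. Therefore $(\Phi_v)_{v\in\R}$ is a continuous one-parameter group. We have $W(u+v)=\Phi_v(W(u))$ when $u$ and $u+v$ are continuity points, so the monotone function $W$ coincides on all of $J$ with an orbit of this group.

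A one-parameter subgroup of $\M$ is conjugate to a group of rotations, dilations or translations. Rotations have periodic orbits and are excluded, since $W$ is monotone and not constant. Hence $W=g\circ h_\zeta$ for some $g\in\M$ and some real $\zeta$. Replacing $g_s$ by $g^{-1}\circ g_s$, we may assume that $W=h_\zeta$ and $\Phi_v(x)=e^{\zeta v}x+h_\zeta(v)$. Then \eqref{eq:conv} holds for every real $u$, because for $u-v\in J$
\[
g_s(V(s+u))=g_{s,v}\bigl(g_{s+v}(V(s+u))\bigr)\to\Phi_v(h_\zeta(u-v))=h_\zeta(u).
\]

(2) Next we pass from cross-ratios to ratios. By \eqref{eq:conv}, $V(n+1)>V(n)$ for large integers $n$. Put $y_n=(V(n+2)-V(n+1))/(V(n+1)-V(n))$. The cross-ratio of $V(n),\dotsc,V(n+3)$ is
\begin{equation}
(1+y_n)(1+1/y_{n+1})\to K(\zeta^2)=(1+e^\zeta)(1+e^{-\zeta}).\label{eq:rec}
\end{equation}
Both factors exceed $1$, so $y_n$ stays in a compact subset of $(0,\infty)$. The equation $(1+y)(1+1/y')=K(\zeta^2)$ defines $y'$ as a continuous increasing function of $y$. The sequences $y_n$ and $y_{n+1}$ have the same upper and lower limits, so each of these limits is a fixed point of that function, that is, $e^{\zeta}$ or $e^{-\zeta}$.

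If $\zeta=0$ this gives $y_n\to1$. If $\zeta\neq0$ the limit in \eqref{eq:rec} exceeds $4$, whereas $y_n\leq1\leq y_{n+1}$ would make the left side at most $4$. Thus $y_n$ is eventually on one side of $1$. In all cases $y_n\to e^\xi$ with $\xi=\pm\zeta$.

(3) By \eqref{eq:flip} we may now assume that $W=h_\xi$. Let $f_n$ be the affine map taking $V(n)$ to $0$ and $V(n+1)$ to $h_\xi(1)$. Then $f_n(V(n+2))=h_\xi(1)(1+y_n)\to h_\xi(2)$, and by the three point property $f_n\circ g_n^{-1}$ tends to the identity. Hence $f_n(V(n+u))\to h_\xi(u)$ for all $u$, locally uniformly by monotonicity. For $s=n+v$, $0\leq v<1$, this gives \eqref{eq:erv} with $a(s)=e^{\xi v}/f_n'$.
\end{proof}

A \emph{M\"obius normalization} is an increasing affine map, or an element of $\M$ restricted to one side of its pole and extended by $+\infty$ or $-\infty$ so as to be non-decreasing.

\begin{cor}\label{cor:max}
There are M\"obius normalizations $g_n$ such that $g_n(M_n)$ converges to a law on $\R$ with at least three support points if and only if $F\in D(H_\xi)$ for some $\xi$. The limit is then the image of $H_\xi$ under an element of $\M$. Distributions in $D(H_\xi)$ and $D(H_{\xi'})$ have such a limit in common if and only if $|\xi|=|\xi'|$.
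\end{cor}

\begin{proof}
$M_n$ is distributed as $V(\log n+Y_n)$, where $Y_n$ converges in law to $H_0$. By convergence of quantile functions, convergence of $g_n(M_n)$ to $H$ gives $g_n(V(\log n+u))\to W(u)=H^{-1}(H_0(u))$ at continuity points. By monotonicity the same holds with $\log n$ replaced by $s$ and $n=\lfloor e^s\rfloor$, so Theorem~\ref{thm:main} applies. The cross-ratio of $W(0),\dotsc,W(3)$ is $K(\xi^2)$, hence $H$ determines $|\xi|$. The converse statements follow from affine normalization and \eqref{eq:flip}.
\end{proof}

Three support points are needed. If $1-F(x)=1/\log x$, then $F$ is in no domain of attraction, but $M_n/(M_n+e^n)$ has a Bernoulli limit.

The next result answers the question about the CV-plot. The pole may depend on the lowest threshold in any way.

\begin{cor}\label{cor:cv}
Let $F$ be continuous and $\xi<1/2$. The following are equivalent.
\begin{enumerate}
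\item[(1)] There are $g_s\in\M$ with no pole in $[V(s),x_+)$ such that the coefficient of variation $C_s(u)$ of $g_s(X)-g_s(V(s+u))$ given $X>V(s+u)$ is finite and tends to $c_\xi$ as $s\to\infty$, locally uniformly in $u\geq0$.
\item[(2)] $F\in D(H_\xi)\cup D(H_{-\xi})$.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (1). Put $Q(u)=g_s(V(s+u))$ and let $\mu(u)$ and $\sigma^2(u)$ be the mean and variance of $Q(u+Z)$, so that $C_s=\sigma/(\mu-Q)$. Both are locally absolutely continuous, with $\mu'=\mu-Q$ and $(\sigma^2)'=\sigma^2-(\mu-Q)^2$. Hence $(\log\sigma)'=(1-C_s^{-2})/2\to\xi$, and
\[
\frac{Q(u)-\mu(0)}{\sigma(0)}=\int_0^u\frac{\sigma(v)\,dv}{\sigma(0)C_s(v)}-\frac{\sigma(u)}{\sigma(0)C_s(u)}\to\frac{(1-\xi)h_\xi(u)-1}{c_\xi}.
\]
By Theorem~\ref{thm:main}, $F\in D(H_\zeta)$ for some $\zeta$, and comparing cross-ratios gives $\zeta^2=\xi^2$.

Assume (2). One of the maps $x$, $-1/x$ and $1/(x_+-x)$ takes the tail of $X$ into $D(H_\xi)$. There the first two moments of the normalized excesses converge, by dominated convergence and \cite[Theorem~B.2.18]{HF}, so the residual $\CV$ tends to $c_\xi$.
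\end{proof}

The sign is really lost. Let $X$ be $\GPD(\xi,\psi)$ with $\xi>0$, let $c=\psi/\xi$ and $0<\epsilon<1/c$. The r.v.\ $X'=X/(1+\epsilon X)$ is bounded. However, with $c'=c/(1-\epsilon c)$, the r.v.\ $X'/(X'+c')$ is a multiple of $X/(X+c)$, so the two transformed CV-plots are identical.

No other transformation can be combined freely with changes of location and scale. The proof is the argument behind Lie's classification of the groups acting on a line, see \cite{Ghys}.

\begin{thm}\label{thm:lie}
Let $\Psi$ be a $C^3$ function on an open interval, with $\Psi'>0$, that is not the restriction of an element of $\M$. For every continuous $F$ and every law $H$ there are finite compositions $g_n$ of $\Psi$, $\Psi^{-1}$ and increasing affine maps, defined at $M_n$ with probability tending to one, such that $g_n(M_n)$ converges in law to $H$.
\end{thm}

\begin{proof}
Let $\mathcal G$ consist of the increasing homeomorphisms between open intervals that are uniform limits of such compositions on every compact subinterval. It is closed under composition, inversion and locally uniform convergence to a homeomorphism. Call a smooth vector field $P$ on $\R$ admissible if its local flow lies in $\mathcal G$. If $f_t\in\mathcal G$ and $f_t(x)=x+tP(x)+o(t)$ on compact sets as $t\downarrow0$, then $P$ is admissible, by convergence of Euler's method. Applying this to products and commutators of flows shows that the admissible fields form a Lie algebra. It contains $1$ and $x$.

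Take $x_0$ with $\Psi''(x_0)\neq0$. The maps $(\Psi(x_0+tx)-\Psi(x_0))/(t\Psi'(x_0))$ show that $x^2$ is admissible, so $\mathcal G$ contains the elements of $\M$ on either side of their poles. At a point $x_1$ where the Schwarzian derivative of $\Psi$ is not zero, some $g\in\M$ gives $g(\Psi(x_1+x))=x+\beta x^3+o(x^3)$ with $\beta\neq0$. Rescaling again, $x^3$ is admissible. Since $[x^2,x^j]=(j-2)x^{j+1}$, so are all polynomials and, by $C^1$ approximation, all smooth fields of compact support.

The flows of these fields take any increasing finite sequence to any other of the same length. Hence some composition $g_n$ takes the quantiles of $M_n$ of orders $i/n$, $0<i<n$, to within $1/n$ of those of $H$.
\end{proof}

\section{Rates of approximation}\label{sec:rates}

From now on $V$ is $C^3$ with $V'>0$ for large $s$. Let $r=(1-F)/F'$ be the reciprocal hazard rate, so that $V'=r(V)$. The usual local index is $\gamma=V''/V'=r'(V)$, and $|\gamma-\xi|$ governs the affine approximation of the excesses, see \cite{RW}. Its role is taken here by
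\begin{equation}
\Delta=\gamma^2-2\gamma'=(r'^2-2rr'')\circ V,\label{eq:delta}
\end{equation}
which is $-2$ times the Schwarzian derivative of $V$. For $V=h_\xi$ we have $\Delta=\xi^2$.

Two classical facts will be used, see \cite[Chapter~IV]{MS}. Two functions with positive derivative have the same $\Delta$ on an interval if and only if one is the image of the other under an element of $\M$. If $\Delta$ is everywhere larger for one of them, then so is the cross-ratio $R$ of its values at any four increasing points.

\begin{lem}\label{lem:time}
For every $\xi$ there are $\varepsilon_0,C>0$ with the following property. If $0<\varepsilon\leq\varepsilon_0$ and $|\Delta-\xi^2|\leq\varepsilon$ on $[s,\infty)$, then there are $g\in\M$ and a function $w$ with $w(0)=0$ such that, for $0\leq u\leq\varepsilon^{-1/2}$,
\[
g(V(s+u))=h_\xi(w(u)),\qquad|w'(u)-1|\leq\min\{C\varepsilon(1+u^2),2/3\}.
\]
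\end{lem}

\begin{proof}
By \eqref{eq:flip} we may assume $\xi\geq0$. It is enough to find $w$ such that $(h_\xi\circ w)''/(h_\xi\circ w)'=\xi w'+w''/w'$ solves the Riccati equation
\[
2y'(u)=y(u)^2-\Delta(s+u).
\]

Let $\xi>0$, $\varepsilon_0=\xi^2/2$ and $I=[\sqrt{\xi^2-\varepsilon},\sqrt{\xi^2+\varepsilon}]$. The signs of $y'$ at the endpoints show that $-I$ is invariant for increasing $u$ and $I$ is invariant for decreasing $u$. So on $[0,\varepsilon^{-1/2}]$ there are solutions $y_-$ with values in $-I$ and $y_+$ with values in $I$. Put $w'=(y_+-y_-)/(2\xi)$. Then $|w'-1|\leq\varepsilon/\xi^2$. Subtracting the two equations gives $w''/w'=(y_++y_-)/2$, hence $\xi w'+w''/w'=y_+$.

Let $\xi=0$ and take the solution with $y(0)=0$. As long as $y^2\leq\varepsilon$ we have $|y'|\leq\varepsilon$, so $|y(u)|\leq\varepsilon u$ on $[0,\varepsilon^{-1/2}]$. Put $w'(u)=\exp\int_0^uy$. Then $|\log w'|\leq\varepsilon u^2/2\leq1/2$, which gives both bounds.
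\end{proof}

Let $d(s)$ be the infimum, over M\"obius normalizations $g$, of the Kolmogorov distance between $\GPD(\xi,1)$ and the law of $g(X)$ given $X>V(s)$.

\begin{thm}\label{thm:rate}
If $\Delta(s)\to\xi^2$, then there is $C>0$ such that, for large $s$,
\[
C^{-1}\min_{[s,s+4]}|\Delta-\xi^2|\leq d(s)\leq C\sup_{[s,\infty)}|\Delta-\xi^2|.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:time} with any $\varepsilon\leq\varepsilon_0$ larger than the supremum. At the point $h_\xi(w(u))$, $0\leq u\leq\varepsilon^{-1/2}$, the two distribution functions differ by
\[
|e^{-u}-e^{-w(u)}|\leq C\varepsilon u(1+u^2)e^{-u/3}=O(\varepsilon).
\]
Beyond this range both tails are at most $\exp(-\varepsilon^{-1/2}/3)=O(\varepsilon)$. This proves the upper bound.

If $g$ achieves a small distance $d$, then $g(V(s+i))=h_\xi(i)+O(d)$ for $i=1,\dotsc,4$. So the cross-ratio of $V(s+1),\dotsc,V(s+4)$ is $K(\xi^2)+O(d)$. On the other hand, for $\theta>-1$ the function
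\begin{equation}
\tau_\theta(u)=(2/\sqrt\theta)\tanh(u\sqrt\theta/2),\qquad\tau_0(u)=u,\label{eq:tau}
\end{equation}
is real and increasing on $[0,3]$. It has $\Delta=\theta$, and its values at $0,1,2,3$ have cross-ratio $K(\theta)$. By comparison with these functions, the cross-ratio of $V(s+1),\dotsc,V(s+4)$ is $K(\Delta(s'))$ for some $s'\in[s+1,s+4]$. Since $K'>0$, we get $|\Delta(s')-\xi^2|=O(d)$.
\end{proof}

For affine maps the same argument applies to three points. The ratio of the two spacings of $V(s+1),V(s+2),V(s+3)$ is $e^{\gamma(s')}$ for some $s'\in[s+1,s+3]$, by the mean value theorem. So, if $\gamma\to\xi$, the best affine distance is at least a constant times $\min_{[s,s+3]}|\gamma-\xi|$.

\section{Multiple threshold inference}\label{sec:est}

Let $X_{(1)}\leq\dotsb\leq X_{(n)}$ be the ordered sample. A statistic of $X_{(n-k)},\dotsc,X_{(n)}$ is called \emph{pole-free} if it is unchanged by every $g\in\M$ with no pole in $[X_{(n-k)},X_{(n)}]$.

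For a $\GPD(\xi,\psi)$ sample these observations are an affine image of $0$ together with $k$ independent copies of $h_\xi(Z)$. By \eqref{eq:flip}, the law of a pole-free statistic then depends only on $k$ and $\theta=\xi^2$. We write $E_\theta$ for the corresponding expectation and put
\[
v(\theta)=\begin{cases}4(1-\theta)^2,&0\leq\theta\leq1/4,\\ 4\theta(1+\sqrt\theta)^2,&\theta\geq1/4.\end{cases}
\]

This function comes from three projections in $L^2(e^{-u}du)$ on $(0,\infty)$:
\begin{align}
\min_{\beta_1,\beta_2}\|1+\beta_1e^{-\xi u}+\beta_2e^{\xi u}\|^2&=\frac{\theta^2}{(1-\theta)^2}=\frac{4\theta^2}{v(\theta)}&&(0<\xi<1/2),\label{eq:m1}\\
\min_{\beta_1}\|1+\beta_1e^{-\xi u}\|^2&=\frac{\theta}{(1+\xi)^2}=\frac{4\theta^2}{v(\theta)}&&(\xi\geq1/2),\label{eq:m2}\\
\min_{\beta_1,\beta_2}\|u^2+\beta_1u+\beta_2\|^2&=4=\frac{16}{v(0)}.\label{eq:m3}
\end{align}
With $x=e^{-u}$, the first two are cases of M\"untz's formula $\prod|\lambda_j|/(1+\lambda_j)$ for the distance in $L^2(0,1)$ from $1$ to the span of the $x^{\lambda_j}$, $\lambda_j>-1/2$. The third is the squared norm of the Laguerre polynomial $u^2-4u+2$.

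\subsection{The efficiency bound}

\begin{thm}\label{thm:lower}
Let $\theta_0\geq0$ and let $\ell\geq0$ be continuous and non-decreasing. Every sequence of pole-free estimators $S_k$ satisfies
\[
\lim_{b\to\infty}\liminf_{k\to\infty}\sup_{\theta\geq0,\ |\theta-\theta_0|\leq b/\sqrt k}E_\theta\,\ell(\sqrt k\,|S_k-\theta|)\geq E\,\ell(|N|),
\]
where $N$ has distribution $N(0,v(\theta_0))$.
\end{thm}

\begin{proof}
The idea is to enlarge the $\GPD$, whose reciprocal hazard rate is linear, to distributions where it is quadratic. Put $\xi=\sqrt{\theta_0}$ and, for small $t\geq0$,
\[
r_t(x)=1-\theta_0x^2/4+tP(x),\qquad P(x)=p_0+p_1x+p_2x^2.
\]
We require $p_2<0$ if $\xi=0$, and $P(2/\xi)=0$ if $\xi\geq1/2$. Then $r_t$ is concave and $r_t(0)>0$. Let $z_t$ be its positive root, with $z_0=\infty$ if $\xi=0$. Let $f_t$ be the density on $(0,z_t)$ with hazard rate $1/r_t$. It is the density of $Q_t(Z)$, where $Q_t'=r_t(Q_t)$ and $Q_t(0)=0$.

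By \eqref{eq:delta}, the function $\Delta$ of $Q_t$ is constant and equal to the discriminant of $r_t$,
\[
\theta_t=\theta_0+t\dot\theta+O(t^2)\geq0,\qquad\dot\theta=\theta_0p_0-4p_2.
\]
So $Q_t$ is the image of $h_{\sqrt{\theta_t}}$ under an element of $\M$. Therefore $S_k$, applied to $0$ and a sample of size $k$ from $f_t$, has the same law as under a $\GPD$ with squared index $\theta_t$.

Put $\varphi_t=P(Q_t)/Q_t'$. The score of $f_t$ at $Q_t(u)$ is $\int_0^u\varphi_t-\varphi_t(u)$. Integrating by parts, as in \cite{EJ}, the Fisher information is $I(t)=\|\varphi_t\|^2$. Between the roots $|r_t'|\leq\sqrt{\theta_t}$, hence $|\log(Q_t'(u)/r_t(0))|\leq u\sqrt{\theta_t}$. This gives $|\varphi_t|\leq Ce^{u\sqrt{\theta_t}}$ if $0<\xi<1/2$, and $|\varphi_t|\leq C(1+u^2)e^{3u\sqrt{\theta_t}}$ if $\xi=0$. If $\xi\geq1/2$, then $z_t=2/\xi$ is a common root of $P$ and $r_t$, and $|\varphi_t|\leq C$. In each case $I(t)\to I(0)<\infty$ by dominated convergence.

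For fixed $x$, the function $t\mapsto\sqrt{f_t(x)}$ is absolutely continuous. Indeed, $r_t(x)$ changes sign at most once, this can happen only if $\xi<1/2$, and there $f_t(x)$ is a smooth multiple of $r_t(x)_+^{1/\sqrt{\theta_t}-1}$. By Jensen's inequality
\[
\int\Bigl(\frac{\sqrt{f_t}-\sqrt{f_0}}{t}\Bigr)^2dx\leq\frac14\int_0^1I(yt)\,dy\to\frac{I(0)}4.
\]
The difference quotients converge almost everywhere to a function of squared norm $I(0)/4$, so they converge in $L^2$. Thus the path $f_t$ is differentiable in quadratic mean. The local asymptotic minimax theorem for one-sided paths \cite[Theorem~25.21]{vdV} gives the stated inequality with variance $\dot\theta^2/I(0)$.

It remains to choose $P$. For $\xi>0$, $Q_0$ is the function $\tau_{\theta_0}$ of \eqref{eq:tau}, and
\begin{align*}
\varphi_0(u)&=p_0\frac{1+\cosh\xi u}2+p_1\frac{\sinh\xi u}\xi+2p_2\frac{\cosh\xi u-1}{\theta_0}\\
&=\frac{\dot\theta}{2\theta_0}+\frac{P(-2/\xi)}4e^{-\xi u}+\frac{P(2/\xi)}4e^{\xi u}.
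\end{align*}
The three coefficients are arbitrary, except that the last is zero when $\xi\geq1/2$. By \eqref{eq:m1} and \eqref{eq:m2}, the maximum of $\dot\theta^2/I(0)$ is $v(\theta_0)$. For $\xi=0$ take $P(x)=-(x^2-4x+2)$, so that $\dot\theta=4$ and $I(0)=4$.
\end{proof}

\subsection{Estimator and test}

As in \cite{CP}, the thresholds are placed at geometric tail probabilities. The local estimate is the analogue for cross-ratios of the estimator of Pickands~\cite{Pic}. Combining such estimates with estimated optimal weights follows Drees~\cite{Dre} and Segers~\cite{Seg}, who treat the affine case.

Given $m\geq4$ and $\delta>0$, let $D$ be the diagonal matrix with entries $D_j=e^{j\delta}(e^\delta-1)$, $0\leq j<m$. For $\theta\geq0$ define the $(m-2)\times m$ matrix $A=A(\theta)$ by
\[
(A\eta)_j=-\frac{\theta}{\delta(\cosh(\delta\sqrt\theta)-1)}\bigl(\eta_j-2\cosh(\delta\sqrt\theta)\,\eta_{j+1}+\eta_{j+2}\bigr),
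\]
where the fraction is $2/\delta^3$ for $\theta=0$. Put $\Sigma(\theta)=ADA^\top$ and let $\one$ be a vector of ones. The steps of the procedure are as follows.

\begin{enumerate}
\item[(1)] Take $k_j=\lfloor ke^{-j\delta}\rfloor$ and the thresholds $q_j=X_{(n-k_j)}$, $j=0,\dotsc,m$.
\item[(2)] Calculate the vector $\hat\theta$ of local estimates
\[
\hat\theta_j=\delta^{-2}K^{-1}\bigl(R(q_j,q_{j+1},q_{j+2},q_{j+3})\bigr),\quad j=0,\dotsc,m-3.
\]
\item[(3)] With $\hat\Sigma=\Sigma(\max\{\hat\theta_0,0\})$, estimate $\theta$ by $\tilde\theta=\one^\top\hat\Sigma^{-1}\hat\theta/\one^\top\hat\Sigma^{-1}\one$.
\item[(4)] Test the fit with $T_m=k(\hat\theta-\tilde\theta\one)^\top\hat\Sigma^{-1}(\hat\theta-\tilde\theta\one)$.
\end{enumerate}
All these statistics are pole-free, and no moment of $X$ is involved.

\begin{thm}\label{thm:upper}
Let $\xi$ be real and $\theta=\xi^2$. Suppose that $k\to\infty$, $k/n\to0$ and
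\begin{equation}
\sqrt k\sup_{s\geq\log(n/k)-1}|\Delta(s)-\theta|\to0.\label{eq:bias}
\end{equation}
\begin{enumerate}
\item[(1)] If $m$ and $\delta$ are fixed, then $\sqrt k(\hat\theta-\theta\one)\overset d\to N(0,\Sigma(\theta))$ and $T_m\overset d\to\chi^2_{m-3}$.
\item[(2)] If $\delta=1/L$ and $m=L^2$, for integers $L\to\infty$ with $L=o(\log k)$, then
\[
\sqrt k(\tilde\theta-\theta)\overset d\to N(0,v(\theta)).
\]
For $\GPD$ samples with squared index $\theta_k=\theta+O(k^{-1/2})$, the same limit holds for $\sqrt k(\tilde\theta-\theta_k)$.
\end{enumerate}
In particular, the bound of Theorem~\ref{thm:lower} is attained for every bounded $\ell$.
\end{thm}

\begin{proof}
We may take $\xi\geq0$. Put $L=m\delta$ in both cases. In case (2), $\kappa$ denotes a bound of the form $e^{CL}=k^{o(1)}$, where $C$ may change from line to line. In case (1) it denotes a constant.

Write $X_{(i)}=V(Z_{(i)})$. By R\'enyi's representation,
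\[
G_j\equiv Z_{(n-k_{j+1})}-Z_{(n-k_j)}=\sum_{k_{j+1}<i\leq k_j}Z_i^*/i
\]
with independent standard exponentials $Z_i^*$. The $G_j$ are independent, with $EG_j=\delta+O(\kappa/k)$ and $k\operatorname{var}G_j=D_j+O(\kappa/k)$. Also $Z_{(n-k)}=\log(n/k)+o_P(1)$. Put $s=\log(n/k)-1$. With probability tending to one, $G_j\leq2\delta$ and $Z_{(n-k_j)}-s\in[j\delta,j\delta+2]$ for all $j$.

By \eqref{eq:bias}, Lemma~\ref{lem:time} applies at $s$ with some $\varepsilon=o(k^{-1/2})$, and $L+2\leq\varepsilon^{-1/2}$. So the $g(q_j)$ are the values of $h_\xi$ at points with spacings
\begin{equation}
d_j=G_j+b_j,\qquad|b_j|\leq C\varepsilon\delta(1+(j\delta)^2).\label{eq:gaps}
\end{equation}
By invariance of the cross-ratio,
\[
K(\delta^2\hat\theta_j)=\frac{\sinh(\xi(d_j+d_{j+1})/2)\,\sinh(\xi(d_{j+1}+d_{j+2})/2)}{\sinh(\xi d_j/2)\,\sinh(\xi d_{j+2}/2)},
\]
read as a limit if $\xi=0$. Thus $\delta^2\hat\theta_j$ is a fixed analytic function of $\delta^2\theta$ and of $d_j/\delta$, $d_{j+1}/\delta$, $d_{j+2}/\delta$.

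When the three spacings equal $\delta$, the logarithm of the right side has gradient $-\xi(1,-2\cosh\xi\delta,1)/(2\sinh\xi\delta)$ with respect to them. The derivative of $\log K(\delta^2\theta)$ in $\theta$ is $\delta\tanh(\xi\delta/2)/(2\xi)$. The quotient gives the nonzero entries of a row of $A$. With $\eta_j=d_j-\delta$ we have $\|\eta\|=O_P(\kappa/\sqrt k)$, and Taylor's formula gives
\begin{equation}
\hat\theta-\theta\one=A\eta+O_P(\kappa/k).\label{eq:lin}
\end{equation}
In case (1), $\sqrt k\,\eta$ converges to $N(0,D)$, $A$ has full rank $m-2$ and $\hat\Sigma$ is consistent. Both statements follow, the second because one parameter is fitted by generalized least squares.

Consider case (2). The recurrence $A\eta=y$ can be solved from $\eta_0=\eta_1=0$, and its fundamental solution $\sinh(i\delta\xi)/\sinh(\delta\xi)$ is at most $me^{\xi L}$. So $A$ has a right inverse of norm at most $\kappa$. It follows that $\Sigma$, $\Sigma^{-1}$ and $d\Sigma/d\theta$ have norms at most $\kappa$, uniformly near $\theta$. The weights in step (3) therefore differ by $O_P(\kappa/\sqrt k)$ from
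\[
\omega=v_L\Sigma(\theta)^{-1}\one,\qquad v_L=1/\one^\top\Sigma(\theta)^{-1}\one.
\]
They add up to one, so by \eqref{eq:lin}
\begin{equation}
\tilde\theta-\theta=\lambda^\top\eta+O_P(\kappa/k),\qquad\lambda=A^\top\omega,\quad\lambda^\top D\lambda=v_L.\label{eq:lin2}
\end{equation}

Next we show that $v_L\to v(\theta)$, using $1/v_L=\min\{y^\top D^{-1}y:Ay=\one\}$. Put
\[
\|f\|_L^2=\frac{\delta^2}{e^\delta-1}\sum_{j<m}e^{-j\delta}f(j\delta)^2,
\]
which is, up to a factor tending to one, a Riemann sum for $\|f\|^2$ over $[0,L]$. For $\xi>0$ the solutions of $Ay=\one$ are $y_j=\delta(1+\beta_1e^{-\xi j\delta}+\beta_2e^{\xi j\delta})/(2\theta)$, hence
\[
4\theta^2/v_L=\min_{\beta_1,\beta_2}\|1+\beta_1e^{-\xi u}+\beta_2e^{\xi u}\|_L^2.
\]
If $\xi<1/2$, the Gram matrix of the three functions converges to a non-singular limit, and the minimum tends to \eqref{eq:m1}.

If $\xi\geq1/2$, then $\|e^{\xi u}\|_L\to\infty$ and $e^{\xi u}/\|e^{\xi u}\|_L$ is asymptotically orthogonal to every bounded function. Indeed, for fixed $U$ the part $u\leq U$ of the inner product tends to zero, and the rest is $O(e^{-U/2})$ by the Cauchy--Schwarz inequality. So the minimum tends to \eqref{eq:m2}. If $\xi=0$ the solutions are $y_j=-\delta((j\delta)^2+\beta_1j\delta+\beta_2)/4$, and $16/v_L$ tends to \eqref{eq:m3}.

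Finally, split $\eta$ in \eqref{eq:lin2} as $b+(EG-\delta\one)+(G-EG)$. By \eqref{eq:gaps} and $D_j\geq\delta e^{j\delta}$,
\[
|\lambda^\top b|\leq v_L^{1/2}\Bigl(\sum_jb_j^2/D_j\Bigr)^{1/2}=O(\varepsilon)=o(k^{-1/2}).
\]
The second term contributes $O(\kappa/k)$. The quantity $\sqrt k\,\lambda^\top(G-EG)$ is a linear combination of the $Z_i^*-1$ with coefficients $O(\kappa/\sqrt k)$ and variance $v_L+o(1)$. Lindeberg's theorem gives the normal limit.

For $\GPD$ samples with squared index $\theta_k$ the same proof applies with $b=0$. The bounds are uniform near $\theta$, and $v_L$ changes by $O(\kappa/\sqrt k)$.
\end{proof}

For $\xi\neq0$, the delta method shows that the square root of $\max\{\tilde\theta,0\}$ estimates $|\xi|$ with asymptotic variance $v(\theta)/(4\theta)$, which is \eqref{eq:price}. The maximum likelihood estimator of the $\GPD$ has variance $(1+\xi)^2$ for $\xi>-1/2$, see \cite{DFH}. Hence, for a tail known to be heavy, leaving the pole free multiplies the variance by $(1/\xi-1)^2$ if $\xi<1/2$ and costs nothing if $\xi\geq1/2$. At $\xi=0$ the rate for $|\xi|$ drops to $k^{-1/4}$.

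\section{Normal, beta and insurance tails}\label{sec:ex}

For the normal distribution $r(x)=x^{-1}-x^{-3}+\dotsb$ and $V(s)\sim\sqrt{2s}$. Thus $\gamma(s)\sim-1/(2s)$ and $\Delta(s)\sim-3/(4s^2)$. By Theorem~\ref{thm:rate}, the best M\"obius approximation of the excesses by the exponential distribution has error of exact order $s^{-2}$, while no affine map does better than $s^{-1}$. For the lognormal distribution $\gamma(s)\sim(2s)^{-1/2}$ and $\Delta(s)\sim1/(2s)$, so the order of the error is again squared. For normal maxima the corresponding gain was obtained by Hall~\cite{Hall} by squaring the data. Here one family of maps serves both distributions.

For the beta distribution with parameters $\alpha\neq1$ and $\beta$, put $y=1-x$. Then $r$ is analytic at $y=0$,
\[
r=\frac y\beta+\frac{(\alpha-1)y^2}{\beta(\beta+1)}+O(y^3),
\]
and $\xi=-1/\beta$, so $\gamma-\xi$ has exact order $e^{-s/\beta}$. Since $(r'^2-2rr'')'=-2rr'''$, we have $\Delta-\xi^2=O(e^{-2s/\beta})$. Condition \eqref{eq:bias} therefore allows $k=o(n^{4/(\beta+4)})$. The usual condition for asymptotic unbiasedness of affine invariant estimators, $\sqrt k\,(\gamma(\log(n/k))-\xi)\to0$, allows only $k=o(n^{2/(\beta+2)})$. The larger range is obtained without estimating a second order parameter.

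For the Danish fire insurance losses, the estimates reported in \cite{CP} lie between $0.50$ and $0.68$. This is the range of infinite variance, where the untransformed residual $\CV$ does not exist. By Theorems~\ref{thm:lower} and~\ref{thm:upper} it is also the range where the pole can be dispensed with at no asymptotic cost. We have not studied how large $k$ must be for this to hold in practice. By Corollary~\ref{cor:cv}, a flat transformed CV-plot supports a domain of attraction and a value of $|\xi|$, while the sign must come from the untransformed losses.

\begin{thebibliography}{99}

\bibitem{BH} A.~A. Balkema and L. de Haan, Residual life time at great age, \emph{Ann. Probab.} 2 (1974), 792--804.

\bibitem{BD} L.~R. Belzile and A.~C. Davison, Choosing the threshold in extreme value analysis, arXiv:2606.28540 (2026).

\bibitem{CDL} J. del Castillo, J. Daoudi and R. Lockhart, Methods to distinguish between polynomial and exponential tails, \emph{Scand. J. Stat.} 41 (2014), 382--393.

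\bibitem{CP} J. del Castillo and M. Padilla, Modeling extreme values by the residual coefficient of variation, arXiv:1510.00179; \emph{SORT} 40 (2016), 303--320.

\bibitem{Dre} H. Drees, Refined Pickands estimators of the extreme value index, \emph{Ann. Statist.} 23 (1995), 2059--2080.

\bibitem{DFH} H. Drees, A. Ferreira and L. de Haan, On maximum likelihood estimation of the extreme value index, \emph{Ann. Appl. Probab.} 14 (2004), 1179--1201.

\bibitem{EJ} B. Efron and I.~M. Johnstone, Fisher's information in terms of the hazard rate, \emph{Ann. Statist.} 18 (1990), 38--62.

\bibitem{Ghys} \'E. Ghys, Groups acting on the circle, \emph{Enseign. Math.} 47 (2001), 329--407.

\bibitem{GK} R.~C. Gupta and S.~N.~U.~A. Kirmani, Residual coefficient of variation and some characterization results, \emph{J. Statist. Plann. Inference} 91 (2000), 23--31.

\bibitem{HF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.

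\bibitem{Hall} P. Hall, Estimating probabilities for normal extremes, \emph{Adv. in Appl. Probab.} 12 (1980), 491--500.

\bibitem{MS} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.

\bibitem{MR} N.~R. Mohan and S. Ravi, Max domains of attraction of univariate and multivariate $p$-max stable laws, \emph{Theory Probab. Appl.} 37 (1993), 632--643.

\bibitem{Pan} E. Pancheva, Limit theorems for extreme order statistics under nonlinear normalization, \emph{Lecture Notes in Math.} 1155, Springer, 1985, 284--309.

\bibitem{Pic} J. Pickands, Statistical inference using extreme order statistics, \emph{Ann. Statist.} 3 (1975), 119--131.

\bibitem{RW} J.-P. Raoult and R. Worms, Rate of convergence for the generalized Pareto approximation of the excesses, \emph{Adv. in Appl. Probab.} 35 (2003), 1007--1027.

\bibitem{Seg} J. Segers, Generalized Pickands estimators for the extreme value index, \emph{J. Statist. Plann. Inference} 128 (2005), 381--396.

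\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{WTJ} J.~L. Wadsworth, J.~A. Tawn and P. Jonathan, Accounting for choice of measurement scale in extreme value modeling, \emph{Ann. Appl. Stat.} 4 (2010), 1558--1578.

\end{thebibliography}

\end{document}
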